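# Sharp Error Bounds for Random Fourier Features of the Spectral Mixture Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral mixture (SM) kernel is often trained through a random Fourier feature estimate of its Gram matrix. The error bound of Jung, Song and Park for this estimate carries a factor $\sqrt{\log N}$, which is necessary for some inputs and superfluous for others. For the same estimator, we determine the spectral norm error up to universal constants, for every SM kernel and every set of inputs. With $M$ spectral points, the error is described by a deterministic expression of order $M^{-1/2}$, up to an explicit remainder of order $M^{-1}$. In this expression the logarithm multiplies only the variance in a single direction, which is small unless many pairwise sums of inputs nearly coincide. The main step is a sharp bound for Gaussian matrix series with coefficients of bounded rank. It proves, for this class, an inequality that was conjectured by Bandeira and is false for general coefficients.

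## 1 Introduction

The cost of a Gaussian process ($\mathcal{GP}$) model is dominated by its Gram matrix. For the SM kernel of Wilson and Adams [1], whose spectral density is a Gaussian mixture, this cost can be reduced with random Fourier features [2]. Jung et al. [3, 4] draw spectral points from each mixture component and use the resulting unbiased estimator for variational inference.

Their guarantee, Proposition 1 of [3], is an inequality of matrix Bernstein type. It sees the inputs only through their number $N$ and the norm of the Gram matrix. Two datasets with almost the same Gram matrix can nevertheless have errors of different orders. More recent inequalities based on free probability [8, 9] remove the logarithm for some inputs. For others they still overestimate the error by the full factor $\sqrt{\log N}$ (Section 5).

In this paper we prove matching upper and lower bounds, without changing the estimator and without assumptions on the inputs. Up to constants, the upper bound implies the bound of [3] and its intrinsic dimension refinement [6], and it is never larger than the bound of [9].

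The proof has three ingredients: (1) a bound on short products of a Gaussian matrix, (2) a localization argument showing that a fixed vector is very unlikely to overlap the eigenvectors with large eigenvalues, and (3) a trace recursion that turns this into a bound on the norm. All proofs are in the supplementary material.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Projections are orthogonal, and $P^\perp=I-P$.

### 2.1 Spectral Mixture (SM) Kernel

For $q=1,\dots,Q$, let $w_q>0$ and $s_q\sim N(\mu_q,\operatorname{diag}\sigma_q^2)$ on $\mathbb R^D$. The SM kernel is
$$k_{\rm SM}(\tau)=\sum_{q=1}^Q w_qk_q(\tau),\qquad k_q(\tau)=\mathbb E\cos(2\pi s_q^T\tau).$$
Its Gram matrix on the inputs $x_1,\dots,x_N$ is denoted by $K$.

### 2.2 Random Fourier Feature (RFF) Estimator

The matrix $Z(s)=[\cos 2\pi s^T(x_a-x_b)]_{a,b}$ is positive semidefinite, with trace $N$ and rank at most two. Take $m_q$ independent copies $s_{q,i}$ of each $s_q$, and let $M=\sum_qm_q$. The estimator of [3], its error, and the largest trace of a summand are
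$$\hat K=\sum_{q=1}^Q\frac{w_q}{m_q}\sum_{i=1}^{m_q}Z(s_{q,i}),\qquad E=\hat K-K,\qquad \beta=N\max_q\frac{w_q}{m_q}.\tag{1}$$
Put $\beta_0=N(\sum_q w_q^2)^{1/2}/\min_q m_q\ge\beta$. Proposition 1 of [3] gives, with probability at least $1-\delta$,
$$\|E\|\le C\Big(\sqrt{\beta_0\|K\|\log(2N/\delta)}+\beta_0\log(2N/\delta)\Big).\tag{2}$$

### 2.3 Variance Parameters

For any centered symmetric random matrix $E$, define
$$\nu^2=\|\mathbb EE^2\|,\qquad T=\operatorname{tr}\mathbb EE^2,\qquad r=T/\nu^2\in[1,N],$$
$$\kappa_d^2=\min_{\operatorname{rank}P\le d}\ \max_{|u|=|v|=1}\mathbb E\langle P^\perp u,EP^\perp v\rangle^2,\qquad \kappa=\kappa_0,\qquad \Gamma=\max_{d\ge0}\kappa_d\sqrt{\log(d+2)}.$$
The minimum is over projections, and we set $r=1$ if $\nu=0$. The number $\nu^2$ is the usual matrix variance. The weak variance $\kappa^2\le\nu^2$ is the largest variance of a single bilinear form, and $\kappa_d^2$ is what remains of it after $d$ directions are removed.

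For the error in Eq. (1), these parameters are determined by kernel values. With $\tau=x_a-x_b$ and $\tau'=x_{a'}-x_{b'}$,
$$\mathbb E E_{ab}E_{a'b'}=\sum_q\frac{w_q^2}{m_q}\Big(\frac{k_q(\tau+\tau')+k_q(\tau-\tau')}2-k_q(\tau)k_q(\tau')\Big).$$

## 3 Error Analysis for the SM Kernel

This section presents 1) the two-sided error bound, 2) an explicit form that can be compared with Eq. (2), and 3) the Gaussian inequality behind both.

### 3.1 Two-Sided Error Bound

**Proposition 1 (Main result).** *There is a universal constant $C$ with the following property. For any SM kernel, inputs and allocation $m_1,\dots,m_Q$, and any $p\ge2$, put*
$$\Psi_p=\nu+\Gamma+\kappa\sqrt p,\qquad R_p=\beta\,(p+\log 2r).$$
*Then*
$$\max\{\nu,\ \Psi_p/C-R_p\}\ \le\ \big(\mathbb E\|\hat K-K\|^p\big)^{1/p}\ \le\ C(\Psi_p+R_p),$$
$$\Pr\big(\|\hat K-K\|>C(\Psi_p+R_p)\big)\le e^{-p}.$$

If $R_p\le\nu$, the two lower bounds together show that the $p$-th moment of the error equals $\Psi_p$ up to universal factors. When the proportions $m_q/M$ are fixed, $\nu$ and $\Psi_p$ scale as $M^{-1/2}$, while $R_p$ scales as $M^{-1}$. The condition $R_p\le\nu$ therefore holds for all large $M$ in every instance with nonzero error.

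### 3.2 Explicit Bound from Pairwise Sums of Inputs

Let $K^+$ be the SM Gram matrix of the $N^2$ points $x_a+x_b$, and put
$$\vartheta=\frac{\|K^+\|}{N\|K\|},\qquad r_K=\frac{\operatorname{tr}K}{\|K\|}\le N.$$

**Proposition 2.** *We have $1/N\le\vartheta\le1$. With probability at least $1-\delta$,*
$$\|\hat K-K\|\le C\Big(\sqrt{\beta\|K\|\big(1+\vartheta\log(2r_K/\delta)\big)}+\beta\log(2r_K/\delta)\Big).$$

Replacing $\vartheta,r_K,\beta$ by their upper bounds $1,N,\beta_0$ returns Eq. (2). The leading term is free of logarithms once $\vartheta\le1/\log(2r_K/\delta)$.

### 3.3 Gaussian Series with Coefficients of Bounded Rank

**Proposition 3.** *Let $G=\sum_jg_jA_j$ be a finite sum, where the $g_j$ are independent standard Gaussians and the $A_j$ are real symmetric $N\times N$ matrices of rank at most $\rho$. With the parameters of Section 2.3 computed for $G$,*
$$\mathbb E\|G\|\le C_\rho(\nu+\Gamma)\le C_\rho\big(\nu+\kappa\sqrt{\log(N+1)}\big),$$
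*where $C_\rho$ depends only on $\rho$.*

No positivity or orthogonality of the $A_j$ is needed. We use the result with $\rho\le16$.

## 4 Related Work

Bounds of the form of Eq. (2) go back to Rudelson [5]. Tropp [6, Section 6.5 and Chapter 7] treats random features and the replacement of $N$ by an intrinsic dimension. Tikhomirov [10] removes the logarithm for sample covariance matrices under a moment assumption on all marginals. His result also covers sample sizes proportional to the dimension, but Fourier features need not satisfy the assumption with a bounded constant.

Tropp [7] attributed the logarithm to crossing terms in the moment expansion. Bandeira, Boedihardjo and van Handel [8] controlled these terms by the norm $v^2$ of the covariance matrix of the entries. Brailovskaya and van Handel [9] extended this to independent sums. These bounds have a sharp leading constant, which ours does not. They contain a correction $\sqrt{v\nu}\,(\log N)^{3/4}$, which dominates $\kappa\sqrt{\log N}$ because $\kappa\le\min(v,\nu)$.

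Bandeira [11] conjectured that $\mathbb E\|G\|\le C(\nu+\kappa\sqrt{\log N})$ for all Gaussian series, and this was disproved in [8]. For independent entries, it was proved by Bandeira and van Handel [12] and given a dimension-free form by Latała, van Handel and Youssef [13]. Up to constants, both spectral norm bounds are cases of Proposition 3 with $\rho=2$. To our knowledge, the general bounded-rank case is new.

We borrow the doubly exponential block decomposition from [13] and the self-bounding symmetrization from [5]. The integration by parts formula for traces is used as in [7].

Another line of work changes the estimator, through importance sampling [14, 15] or quadrature [16]. Those results do not describe the error in Eq. (1).

## 5 Example: Time Series with Missing Observations

**Proposition 4.** *Let $D=Q=1$, $w_1=1$ and $\sigma_1\ge1$. Let the inputs be distinct elements of $\{1,\dots,n\}$, with density $\theta=N/n$. Suppose that $\theta N\ge32$ and that no integer has more than $10\theta N$ representations as $x_a+x_b$. If $M\ge N\log^2N$ and $p=\log N$, then, up to universal factors,*
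$$\big(\mathbb E\|\hat K-K\|^p\big)^{1/p}\asymp\sqrt{\frac NM\,(1+\theta\log N)}.$$

The hypotheses on the inputs hold for the full grid with $n\ge32$. By Chernoff's bound, they also hold with high probability when each time is retained independently with a common probability of at least $n^{-1/3}$.

In all these cases $K$ is close to the identity, yet the logarithm appears exactly when $\theta\gg1/\log N$. At $\theta=1/\log N$ the error has order $\sqrt{N/M}$. There, Eq. (2) and its intrinsic dimension version give $\sqrt{N\log N/M}$. The bound of [9] is no smaller in order, since $v^2\ge\kappa^2\ge\theta N/(8M)$.

## 6 Conclusion

We determined the spectral norm error of the RFF estimator of the SM kernel up to universal constants, whenever the remainder $R_p$ is at most of order $\nu$. For fewer spectral points the upper bound remains valid, but we do not claim that it is sharp. The constants produced by the proof are large and have not been optimized.

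## 7 Broader Impact

This work is theoretical. It shows that the accuracy of random features depends on the additive structure of the inputs, so accuracy observed on scattered data need not carry over to regularly sampled data.

# Supplementary Material

## A Tools

We use the following standard results.

**(T1) Hypercontractivity.** A Euclidean-valued polynomial $F$ of degree at most $n$ in independent standard Gaussians satisfies $\|F\|_{L^q}\le(q-1)^{n/2}\|F\|_{L^2}$ for $q\ge2$. Hence $\mathbb E|F|^2|F'|^2\le3^{n+n'}\mathbb E|F|^2\,\mathbb E|F'|^2$ if $F'$ has degree at most $n'$.

**(T2) Gaussian concentration.** We have $\operatorname{Var}f\le\mathbb E|\nabla f|^2$. If $f$ is $L$-Lipschitz, then $\Pr(f>\mathbb Ef+t)\le e^{-t^2/2L^2}$. The norm of a Gaussian series is $\kappa$-Lipschitz.

**(T3) Symmetrization.** Let $\xi_j$ be independent random matrices with independent copies $\xi_j'$. Then
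$$\mathbb E\Big\|\sum_j(\xi_j-\mathbb E\xi_j)\Big\|\le\sqrt{\pi/2}\ \mathbb E\Big\|\sum_jg_j(\xi_j-\xi_j')\Big\|\le\sqrt{2\pi}\ \mathbb E\Big\|\sum_jg_j\xi_j\Big\|.$$

**(T4) Talagrand's inequality [17].** Let $E$ be a sum of independent centered symmetric matrices of norm at most $\beta$. For $t>0$, with probability at least $1-e^{-t}$, we have $\|E\|\le2\mathbb E\|E\|+C(\kappa\sqrt t+\beta t)$.

**(T5) Sudakov minoration for signs [18].** Let $t_1,\dots,t_n$ be vectors with entries in $[-\beta,\beta]$ and pairwise distances at least $a$. For a vector $\epsilon$ of independent uniform signs, $\mathbb E\max_i\langle\epsilon,t_i\rangle\ge c\min(a\sqrt{\log n},a^2/\beta)$.

We also need an elementary estimate. Removing the top $d$ eigenvectors of $\mathbb EE^2$ shows that $\kappa_d^2\le T/(d+1)$. Since $\log x\le\sqrt x$, for every $h\ge2$ we obtain
$$\kappa_d^2\log(d+2)\le 2T/h\quad\text{if }d+2>h^2,\qquad\text{and hence}\qquad\Gamma\le\kappa\sqrt{2\log h}+\sqrt{2T/h}.\tag{3}$$

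## B Proof of Proposition 3

In this section, constants may depend on $\rho$. Let $\Pi_j$ be the projection onto the range of $A_j$, and write $\partial_j=\partial/\partial g_j$.

### B.1 Short Products

**Lemma 5.** *If $y$ is an $\mathbb R^N$-valued polynomial in $g$ of degree at most $l$, then*
$$\|Gy\|_{L^2}\le2\big(\nu^2+\sqrt\rho\,\nu\kappa\, l\big)^{1/2}\|y\|_{L^2}.$$

*Proof.* We use the standard splitting into annihilation and creation operators. Put $\mathsf ay=\sum_jA_j\partial_jy$. Its adjoint in $L^2$ is $\mathsf a^*y=\sum_jA_j(g_j-\partial_j)y$, and $Gy=\mathsf ay+\mathsf a^*y$. The relation $\partial_i(g_j-\partial_j)=\delta_{ij}+(g_j-\partial_j)\partial_i$ gives
$$\mathbb E|\mathsf a^*y|^2=\sum_j\mathbb E|A_jy|^2+\sum_{i,j}\mathbb E\langle\Pi_jA_i\partial_jy,\,A_j\partial_iy\rangle,$$
where we inserted $\Pi_j$ using $A_j=\Pi_jA_j$.

For every vector $z$ we have $\sum_i|\Pi_jA_iz|^2\le\rho\kappa^2|z|^2$ and $\sum_j|A_jz|^2\le\nu^2|z|^2$. By Cauchy–Schwarz, the double sum is at most $\sqrt\rho\,\nu\kappa\sum_j\mathbb E|\partial_jy|^2$. The Hermite expansion gives $\sum_j\mathbb E|\partial_jy|^2\le l\,\mathbb E|y|^2$. Thus
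$$\|\mathsf a^*y\|_{L^2}\le(\nu^2+\sqrt\rho\,\nu\kappa l)^{1/2}\|y\|_{L^2}.$$
The same bound holds for $\mathsf ay$, because $\mathbb E|\mathsf ay|^2=\mathbb E\langle y,\mathsf a^*\mathsf ay\rangle$ and $\mathsf ay$ has degree at most $l$. ∎

In Sections B.2 and B.3 we prove that
$$\mathbb E\|G\|\le C\big(\nu+\kappa\sqrt{\log 2N}\big).\tag{4}$$
Let $p=\max(\lceil\log N\rceil,p_0)$, where $p_0=p_0(\rho)$ is a sufficiently large integer. After dividing $G$ by $\nu+\kappa\sqrt p$, it suffices to show that $\mathbb E\|G\|\le C$ when $\nu\le1$ and $\kappa\le p^{-1/2}$. We assume this until the end of Section B.3.

A *word of length $l$* is a product of $l$ copies of $G$ and any number of deterministic projections, in any order. With $C_0=2(1+\sqrt\rho)^{1/2}$, Lemma 5 gives
$$\|Wv\|_{L^2}\le C_0^l\quad\text{for every word $W$ of length }l\le\lceil\sqrt p\,\rceil\text{ and every fixed unit vector }v.\tag{5}$$
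In particular, $\mathbb E\operatorname{tr}(PGP)^{2l}\le C_0^{2l}\operatorname{rank}P$ for $l=\lceil\sqrt p\,\rceil$. Therefore
$$\mathbb E\|PGP\|\le2C_0\qquad\text{if }\log\operatorname{rank}P\le\sqrt p.\tag{6}$$

### B.2 Localization

**Lemma 6.** *There is a constant $\Lambda$ such that the spectral projection $H=\mathbf 1\{|G|>\Lambda\}$ satisfies*
$$\Pr\big(|Hu|^2>1/p\big)\le e^{-17p}$$
*for every fixed unit vector $u$.*

*Proof.* Let $k=2\lfloor(\log p)/8\rfloor$. Then $k$ is even and $\frac15\log p\le k\le\frac14\log p$. We bound $\langle u,G^ku\rangle$ by splitting the product into steps inside a small deterministic subspace and excursions outside it.

*Step 1: the subspaces.* We construct deterministic projections $P_0\preceq\dots\preceq P_k$ of ranks $d_0,\dots,d_k$, starting with $P_0=uu^T$. Given $P_0,\dots,P_{n-1}$, define for $a<n$ the word of length $n-a$
$$F_{a,n}=GP_{n-1}^\perp GP_{n-2}^\perp\cdots P_{a+1}^\perp GP_a,$$
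so that $F_{n-1,n}=GP_{n-1}$. Put
$$S_n=\sum_{a<n}\mathbb EF_{a,n}F_{a,n}^T,\qquad\varepsilon_n=d_{n-1}^{-2}\,p^{-5k}.$$
Let the range of $P_n$ be spanned by the range of $P_{n-1}$ and the eigenvectors of $S_n$ with eigenvalue above $\varepsilon_n$. The numbers $\varepsilon_n$ are nonincreasing. For a fixed vector $z$ and a fixed unit vector $v$, the construction gives
$$\mathbb E\langle z,P_n^\perp F_{a,n}v\rangle^2\le\varepsilon_n|z|^2.\tag{7}$$

By Eq. (5), $\operatorname{tr}S_n\le kC_0^{2k}d_{n-1}$. Hence $d_n\le d_{n-1}+\operatorname{tr}S_n/\varepsilon_n\le p^{6k}d_{n-1}^3$. Since $3^k\le p^{0.28}$, we obtain
$$\log d_k\le3^{k+1}k\log p\le\sqrt p.$$
By Eq. (6) and (T2),
$$\Pr\big(\|P_kGP_k\|>C_1\big)\le e^{-18p},\qquad C_1=2C_0+6.\tag{8}$$

*Step 2: the excursions.* Fix $a,n$ with $a+2\le n\le k$, and write $F=F_{a,n}$. For unit vectors $v,v'$ in the range of $P_a$, let $f=\langle Fv,Fv'\rangle$. By the product rule, $\partial_jf$ is a sum of at most $2k$ terms. Up to exchanging $v$ and $v'$, each term has one of the forms
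$$\langle z,P_{a+1}^\perp A_jv\rangle\qquad\text{or}\qquad\langle z,A_jP_b^\perp F_{a,b}v\rangle,\quad a<b<n.$$
Here $z$ is a word applied to $v'$ and does not depend on $j$. Each term has total degree below $2k$, and $\mathbb E|z|^2\le C_0^{4k}$ by Eq. (5).

For the first form, the case $n=a+1$ of Eq. (7) says that $\sum_j\langle z,P_{a+1}^\perp A_jv\rangle^2\le\varepsilon_{a+1}|z|^2$ for all vectors $z$. This inequality is deterministic, so it applies to our random $z$.

For the second form, we apply (T1), and then Eq. (7) to an orthonormal basis of the range of $\Pi_j$:
$$\sum_j\mathbb E\langle z,A_jP_b^\perp F_{a,b}v\rangle^2\le9^k\sum_j\mathbb E|A_jz|^2\ \mathbb E|\Pi_jP_b^\perp F_{a,b}v|^2\le9^k\rho\,C_0^{4k}\varepsilon_{a+1}.$$

By (T2), $\operatorname{Var}f\le4k^29^k\rho\,C_0^{4k}\varepsilon_{a+1}\le p^k\varepsilon_{a+1}$. Summing over an orthonormal basis of the range of $P_a$ yields
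$$\mathbb E\|F^TF-\mathbb EF^TF\|_F^2\le d_a^2\,p^k\varepsilon_{a+1}=p^{-4k}.$$
This matrix has degree at most $2k$. By (T1) with $q=p^2$, its Frobenius norm has $L^q$ norm at most $1$, and so exceeds $e$ with probability at most $e^{-p^2}$. Also $\|\mathbb EF^TF\|\le C_0^{2(n-a)}$ by Eq. (5). Hence
$$\Pr\big(\|F_{a,n}\|>C_1^{n-a}\big)\le e^{-p^2}.\tag{9}$$

*Step 3: summation.* Use Eq. (8) for $n=a+1$ and Eq. (9) otherwise. Outside an event of probability at most $e^{-18p}+k^2e^{-p^2}\le e^{-17p}$, we have $\|P_nF_{a,n}\|\le C_1^{n-a}$ for all $a<n\le k$.

In $G^nu$, insert $I=P_a+P_a^\perp$ after $a$ factors have acted, for each $a<n$. Grouping the terms by the last occurrence of $P_a$, and using $P_0^\perp u=0$, we get
$$G^nu=\sum_{a<n}F_{a,n}P_aG^au.$$
Thus $\alpha_n=|P_nG^nu|$ satisfies $\alpha_0=1$ and $\alpha_n\le\sum_{a<n}C_1^{n-a}\alpha_a$. By induction, $\alpha_n\le(2C_1)^n$. Since $k$ is even,
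$$\Lambda^k|Hu|^2\le\langle u,G^ku\rangle\le\alpha_k\le(2C_1)^k.$$
The choice $\Lambda=2e^5C_1$ gives $|Hu|^2\le e^{-5k}\le1/p$. ∎

### B.3 Trace Recursion

Let $n=2p-2$ and $\gamma=(N^{-1}\mathbb E\operatorname{tr}G^{2p})^{1/2p}$. Applying (T1) to $G^p$ gives $\mathbb E\|G\|^{4p}\le9^pN^2\gamma^{4p}$. Since $p\ge\log N$,
$$(\mathbb E\|G\|^{4p})^{1/4p}\le3\gamma.\tag{10}$$
It remains to bound $\gamma$. Gaussian integration by parts gives
$$\mathbb E\operatorname{tr}G^{2p}=\sum_j\mathbb E\sum_{l=0}^n\operatorname{tr}(A_jG^lA_jG^{n-l}).$$
For $x\ge y\ge0$, at least one of $y\le x/2$, $y>\Lambda$ and $x\le2\Lambda$ holds. Hence
$$\sum_{l=0}^nx^ly^{n-l}\le2x^n+2p\,x^n\mathbf 1\{y>\Lambda\}+2p(2\Lambda)^n.$$
Expanding in an eigenbasis of $G$ and applying this to the absolute values of the eigenvalues, we obtain
$$\sum_{l=0}^n\operatorname{tr}(A_jG^lA_jG^{n-l})\le4\operatorname{tr}(G^nA_j^2)+4p\operatorname{tr}(G^nA_jHA_j)+2p(2\Lambda)^n\operatorname{tr}A_j^2.$$

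Apply Lemma 6 to an orthonormal basis of the range of $A_j$. Outside an event $B_j$ of probability at most $\rho e^{-17p}$, we have $\|\Pi_jH\Pi_j\|\le\rho/p$, and so $A_jHA_j\preceq(\rho/p)A_j^2$. On $B_j$ we use $\operatorname{tr}(G^nA_jHA_j)\le\|G\|^n\operatorname{tr}A_j^2$. By Cauchy–Schwarz and Eq. (10),
$$4p\,\mathbb E\|G\|^n\mathbf 1_{B_j}\le4p(3\gamma)^n(\rho e^{-17p})^{1/2}\le\gamma^n.$$

Now sum over $j$, using $\sum_jA_j^2\preceq I$ and $\mathbb E\operatorname{tr}G^n\le N\gamma^n$. Division by $N\gamma^n$ gives
$$\gamma^2\le5+4\rho+2p(2\Lambda/\gamma)^{2p-2}.$$
If $\gamma\ge4\Lambda$, the last term is at most $1$. Thus $\gamma\le\max(4\Lambda,\sqrt{6+4\rho})$, which proves Eq. (4).

### B.4 Removing the Dimension

We now normalize so that $\nu,\Gamma\le1$, and show that $\mathbb E\|G\|\le C$. Put $d_n=2^{4^n}$ and $P_0=0$. Let the range of $P_{n+1}$ be spanned by:

- the range of $P_n$;
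- the range of a projection of rank $\min(d_n,N)$ attaining $\kappa_{d_n}$;
- the eigenvectors of $\sum_jA_jP_nA_j$ with eigenvalue above $d_n^{-2}$.

The last matrix has trace at most $\operatorname{rank}P_n$. Since $2d_n+d_n^3\le d_{n+1}$, induction gives $\operatorname{rank}P_n\le d_n$. Eventually $P_n=I$. With $U_n=P_n-P_{n-1}$ for $n\ge1$, write
$$A_j=J_j+L_j+L_j^T,\qquad J_j=\sum_{|m-n|\le1}U_mA_jU_n,\qquad L_j=\sum_nP_{n+1}^\perp A_jU_n.$$

*The band.* Let $G_n=(U_n+U_{n+1})G(U_n+U_{n+1})$. Treating the three block diagonals separately gives $\|\sum_jg_jJ_j\|\le3\max_n\|G_n\|$.

The series $G_n$ acts in dimension at most $d_{n+1}$ and has coefficients of rank at most $\rho$. Its parameter $\nu$ is at most $1$. Its parameter $\kappa$ is at most $\kappa_{d_{n-2}}$ for $n\ge2$ and at most $\kappa_0$ for $n=1$, hence at most $C2^{-n}$. By Eq. (4) and (T2), $\|G_n\|$ has mean at most $C$ and standard deviation at most $C2^{-n}$. Summing the deviations gives $\mathbb E\max_n\|G_n\|\le C$.

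*The remaining blocks.* We have
$$\sum_jL_jL_j^T=\sum_nP_{n+1}^\perp\Big(\sum_jA_jU_nA_j\Big)P_{n+1}^\perp.$$
The $n$-th term has norm at most $d_n^{-2}$ and trace at most $d_n$. Therefore
$$\Big\|\sum_jL_jL_j^T\Big\|_F\le\sum_{n\ge1}d_n^{-1/2}\le1.\tag{11}$$

Consider the norm $\|\sum_jB_j^TB_j\|^{1/2}$ on families of matrices $(B_j)$. It is at most $1$ for $(A_j)$, and at most $1$ for $(L_j^T)$ by Eq. (11). It is also at most $1$ for each of the three block diagonals of $(J_j)$, because
$$\sum_j\Big|\sum_nU_{n+i}A_jU_nv\Big|^2\le\sum_n\sum_j|A_jU_nv|^2\le|v|^2.$$
By the triangle inequality it is at most $5$ for $(L_j)$. Thus $L=\sum_jg_jL_j$ satisfies $\|\mathbb EL^TL\|\le25$. Wick's formula and Eq. (11) give
$$\mathbb E\|L^TL-\mathbb EL^TL\|_F^2\le2\sum_{i,j}\|L_i^TL_j\|_F^2=2\Big\|\sum_jL_jL_j^T\Big\|_F^2\le2.$$
Hence $\mathbb E\|L\|^2\le27$, and $\mathbb E\|G\|\le C$. The second inequality of Proposition 3 holds because $\kappa_d=0$ for $d\ge N$. ∎

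## C Proof of Proposition 1

Write $\hat K=\sum_{j=1}^MY_j$ as in Eq. (1), and let $\Delta_j=Y_j-Y_j'$, where the $Y_j'$ are independent copies. Then $\operatorname{rank}\Delta_j\le4$. Both $\Delta_j$ and $Y_j-\mathbb EY_j$ have norm at most $\beta$. The sum $\sum_j\Delta_j$ is the difference of two independent copies of $E$, so its covariance is twice that of $E$.

### C.1 Upper Bound

Fix $h\ge2$ and put $\ell=\log h$. We show that
$$\mathbb E\|E\|\le C\Theta,\qquad\Theta=\nu+\sqrt{T/h}+\Gamma+\beta\ell.\tag{12}$$
With $h=2r$, the tail bound then follows from (T4), and the moment bound follows by integrating (T4).

Let $\hat\nu,\hat T,\hat\kappa_d,\hat\Gamma$ be the parameters of $\sum_jg_j\Delta_j$ conditionally on the $\Delta_j$. Put $\hat b^2=\hat\nu^2+\hat T/h$. By (T3) and Proposition 3, it suffices to bound $\mathbb E\hat b^2$ and $\mathbb E\hat\Gamma^2$ by $C\Theta^2$.

By Proposition 3 and Eq. (3), any Gaussian series $G$ with coefficients of rank at most $16$ satisfies
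$$\mathbb E\|G\|\le C\big(\nu(G)+\sqrt{T(G)/h}+\kappa(G)\sqrt\ell\big).\tag{13}$$

*The matrix variance.* For $G=\sum_jg_j\Delta_j^2$ we have $\kappa(G)\le\nu(G)\le\beta\hat\nu$ and $T(G)\le\beta^2\hat T$. By (T3), Eq. (13) and $\mathbb E\hat T=2T$,
$$\mathbb E\hat b^2\le2\nu^2+2T/h+C\beta\sqrt\ell\,(\mathbb E\hat b^2)^{1/2}.$$
Solving this inequality gives $\mathbb E\hat b^2\le C\Theta^2$.

*The weak variances.* Fix $d$ with $d+2\le h^2$, and let $P$ attain $\kappa_d$. Put $B_j=P^\perp\Delta_jP^\perp$ and
$$\chi^2=\max_{|u|=|v|=1}\sum_j\langle u,B_jv\rangle^2,\qquad\zeta_d=\Big\|\sum_j\big(B_j\otimes B_j-\mathbb E[B_j\otimes B_j]\big)\Big\|.$$
Testing on $u\otimes u$ and $v\otimes v$ gives
$$\hat\kappa_d^2\le\chi^2\le2\kappa_d^2+\zeta_d.\tag{14}$$

The series $G=\sum_jg_jB_j\otimes B_j$ has coefficients of rank at most $16$, with $\nu(G)\le\beta\hat\nu$ and $T(G)\le4\beta^2\hat T$. For matrices $U,V$ of unit Frobenius norm,
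$$\sum_j\big(\operatorname{tr}U^TB_jVB_j\big)^2\le4\beta^2\sum_j\|U^TB_jV\|_F^2\le4\beta^2\chi^2.$$
The last step sums over pairs of columns of $U$ and $V$. Thus $\kappa(G)\le2\beta\chi$. By (T3) and Eqs. (13) and (14),
$$\mathbb E\zeta_d\le C\beta\Theta+C\beta\sqrt\ell\,\big(\kappa_d+\sqrt{\mathbb E\zeta_d}\big).$$
Since $\beta\ell\le\Theta$, this gives $\mathbb E\zeta_d\le C\beta(\Theta+\kappa_d\sqrt\ell)$. Using $\kappa_d\sqrt{\log(d+2)}\le\Theta$ and $\log(d+2)\le2\ell$, we obtain
$$\log(d+2)\,\mathbb E\zeta_d\le C\Theta^2\sqrt{\log(d+2)/\ell}.$$

Sum this over those $d$ for which $d+2=2^{2^n}\le h^2$ with $n\ge0$. The sum is geometric, so it is at most $C\Theta^2$. Every $d$ with $d+2\le h^2$ has such an index $d'\le d$ with $\log(d+2)\le2\log(d'+2)$, and $\hat\kappa_d\le\hat\kappa_{d'}$. By Eq. (3), larger $d$ contribute at most $2\hat T/h$ to $\hat\Gamma^2$. Together with Eq. (14), this gives $\mathbb E\hat\Gamma^2\le C\Theta^2$ and proves Eq. (12).

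### C.2 Lower Bound

Let $e_p=(\mathbb E\|E\|^p)^{1/p}$. Jensen's inequality gives $e_p\ge e_2\ge\nu$. It remains to bound $\kappa\sqrt p$ and $\Gamma$ by $C(e_p+R_p)$.

*The term $\kappa\sqrt p$.* Let $n=\lfloor p/2\rfloor$. If $\kappa^2<n\beta^2$, then $\kappa\sqrt p\le R_p$. Otherwise, choose $u,v$ attaining $\kappa$. The variables $\langle u,\Delta_jv\rangle$ are independent and symmetric. Their variances $b_j$ are at most $\beta^2$ and sum to $2\kappa^2$. Keeping only the products of $n$ distinct squares in the expansion of the $2n$-th moment, we get
$$(2e_p)^{2n}\ge\frac{(2n)!}{2^n}\sum_{j_1<\dots<j_n}b_{j_1}\cdots b_{j_n}\ge\frac{(2n)!}{2^nn!}(2\kappa^2-n\beta^2)^n\ge n!\,\kappa^{2n}.$$
Hence $\kappa\sqrt p\le Ce_p$.

*The term $\Gamma$.* Choose $d$ with $\Gamma=a\sqrt{\log(d+2)}$, where $a=\kappa_d$. We may assume that
$$d+2\le(2r)^2,\qquad a^2>\frac{32\nu^2}{\sqrt{d+2}},\qquad a^2>128\beta^2\log(d+2).\tag{15}$$
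Indeed, if the first condition fails, Eq. (3) gives $\Gamma\le\nu$. If the second fails, then $\Gamma\le6\nu$. If the first holds and the third fails, then $\Gamma\le CR_p$.

By polarization, the maximum of $\mathbb E\langle u,Ev\rangle^2$ over unit vectors in a subspace is attained with $u=v$. We can therefore choose orthonormal vectors $v_0,\dots,v_d$, one at a time, such that $\xi_i=\langle v_i,Ev_i\rangle$ satisfies $\|\xi_i\|_{L^2}\ge a$.

For $B=\sum_ic_iv_iv_i^T$, the rank bound gives $(\operatorname{tr}B\Delta_j)^2\le4\|B\Delta_j\|_F^2$. Hence $\mathbb E(\sum_ic_i\xi_i)^2\le4\nu^2|c|^2$. The covariance matrix of the $\xi_i$ thus has norm at most $4\nu^2$, and so
$$\sum_{i'}(\mathbb E\xi_i\xi_{i'})^2\le4\nu^2\,\mathbb E\xi_i^2.$$
If $\|\xi_i-\xi_{i'}\|_{L^2}<a/2$, then $\mathbb E\xi_i\xi_{i'}\ge(a/2)\|\xi_i\|_{L^2}$. For each $i$, there are therefore at most $16\nu^2/a^2\le\sqrt{d+2}/2$ such indices $i'$, including $i$. A greedy choice yields a set $\mathcal I$ of at least $\sqrt{d+2}$ indices with pairwise $L^2$ distances at least $a/2$.

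Put $t_i=(\langle v_i,\Delta_jv_i\rangle)_j$. For distinct $i,i'\in\mathcal I$, the quantity $|t_i-t_{i'}|^2$ is a sum of independent variables in $[0,4\beta^2]$, with total mean at least $a^2/2$. By Chernoff's bound and Eq. (15),
$$\Pr\big(|t_i-t_{i'}|<a/2\big)\le e^{-a^2/64\beta^2}\le(d+2)^{-2}.$$
With probability at least $1/2$, all these distances are at least $a/2$. On that event, (T5) and Eq. (15) give
$$\mathbb E_\epsilon\Big\|\sum_j\epsilon_j\Delta_j\Big\|\ge\mathbb E_\epsilon\max_{i\in\mathcal I}\langle\epsilon,t_i\rangle\ge c\,a\sqrt{\log(d+2)}=c\,\Gamma.$$
The sum $\sum_j\epsilon_j\Delta_j$ has the same law as $\sum_j\Delta_j$, whose expected norm is at most $2e_p$. Hence $\Gamma\le Ce_p$. ∎

## D Proofs of Propositions 2 and 4

For a real unit vector $v$, let $f_v(s)=\sum_av_ae^{2\pi is^Tx_a}$. Then $\langle v,Z(s)v\rangle=|f_v(s)|^2$.

*Proof of Proposition 2.* The matrix $K^+$ is positive semidefinite and has $N$ diagonal blocks equal to $K$. Hence $\|K\|\le\|K^+\|\le N\|K\|$.

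Since $Y_j^2\preceq\beta Y_j$, we have $\mathbb EE^2\preceq\beta K$. Thus $\nu^2\le\beta\|K\|$ and $T\le\beta\operatorname{tr}K$. By polarization,
$$\kappa^2\le\frac\beta N\max_{|v|=1}\sum_qw_q\,\mathbb E|f_v(s_q)|^4=\frac\beta N\max_{|v|=1}\langle v\otimes v,K^+(v\otimes v)\rangle\le\vartheta\beta\|K\|.\tag{16}$$
Apply Eqs. (12) and (3) with $h=2r_K$, and then (T4) with $t=\log(1/\delta)$. ∎

*Proof of Proposition 4.* The density of $s_1$ modulo $1$ has Fourier coefficients of modulus $e^{-2\pi^2\sigma_1^2j^2}$, so it lies between $1/2$ and $2$. Let $c(t)$ be the number of representations $t=x_a+x_b$. Parseval's identity gives
$$\|K\|\le2,\qquad\|K^+\|\le2\max_tc(t)\le20\theta N.$$
Here $\beta=N/M$, so $\nu^2\le2N/M$. By Eq. (16), $\kappa^2\le20\theta N/M$.

For the reverse bounds, $\operatorname{tr}Z(s)^2\ge N^2/2$ and $\operatorname{tr}K^2\le2N$ give $\nu^2\ge T/N\ge N/(4M)$. For the constant unit vector $v$, Cauchy–Schwarz over the at most $2n$ possible sums gives
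$$\mathbb E|f_v(s_1)|^4\ge\frac1{2N^2}\sum_tc(t)^2\ge\frac{N^2}{4n}=\frac{\theta N}4.$$
Since $(\mathbb E|f_v(s_1)|^2)^2\le4\le\theta N/8$, we obtain $\kappa^2\ge\theta N/(8M)$.

As $\Gamma\le\kappa\sqrt{\log(N+1)}$, it follows that $\Psi_p\asymp\sqrt{(N/M)(1+\theta\log N)}$ at $p=\log N$. Finally, $M\ge N\log^2N$ gives $R_p\le CN\log N/M\le C'\nu$, and Proposition 1 completes the proof. ∎
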